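\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\regu}{\mathcal{P}_\lambda}
\newcommand{\Q}{\mathcal{Q}_\lambda}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\nF}[1]{\|#1\|_{\mathrm F}}
\newcommand{\nop}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\nn}[1]{\|#1\|_{*}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ts}{\Theta^*}
\newcommand{\To}{\Theta^\circ}
\newcommand{\Th}{\hat\Theta}
\newcommand{\Tt}{\tilde\Theta}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
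\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\title{Operator-norm recovery and the second-order bias of nonconvex spectral regularized methods in errors-in-variables matrix regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Wu bounded the Frobenius and nuclear norm errors of the stationary points of a nonconvex estimator for errors-in-variables matrix regression. We show that, under tuning conditions of the same form, the stationary point is unique and has low rank, and we determine its error in operator norm. Let $r$ be the rank, $D$ the sum of the two dimensions and $N$ the sample size. Although the corrected loss is unbiased, the estimator carries a bias of order $rD/N$ in an explicit direction. Matching upper and lower bounds show that this bias can exceed the minimax rate $\sqrt{D/N}$ by a factor of order $\sqrt r$. We then remove the bias by rescaling the covariance correction with one data-driven scalar. For isotropic or Kronecker covariances and bounded signal-to-noise ratio, the new estimator is minimax rate optimal in all unitarily invariant norms as soon as $N\gtrsim rD$. The results cover the nuclear norm, SCAD and MCP, and both additive noise and missing data. The missing data design is not Gaussian, and is treated through a dimension-free logarithmic Sobolev inequality for masked Gaussian vectors.
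\end{abstract}

\section{Introduction}\label{sec-intro}

In matrix regression one estimates a matrix $\Ts\in\R^{d_1\times d_2}$ of small rank $r$ from $N$ noisy linear measurements. Write $D=d_1+d_2$. Nuclear norm regularization attains the optimal Frobenius error $\sqrt{rD/N}$ once $N\gtrsim rD$ \cite{CP}. Concave spectral penalties such as SCAD and MCP are used to reduce its shrinkage \cite{GHG}.

When the covariates are noisy or incomplete, least squares has to be corrected, and the corrected loss is not convex. For sparse vectors, Loh and Wainwright analysed its global minimizers and its stationary points \cite{LW12,LW15}. Elsener and van de Geer proved sharp oracle inequalities for stationary points \cite{EvdG}. Li and Wu \cite{LiWu} treated matrices. Their main theorem says that, if $\sum_j\sigma_j(\Ts)^q\le R_q$ for some $q\in[0,1]$, then every stationary point with regularization level $\lambda$ obeys
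\begin{equation}\label{eq-old}
\nF{\Tt-\Ts}^2\lesssim R_q\lambda^{2-q},\qquad \nn{\Tt-\Ts}\lesssim R_q\lambda^{1-q}.
\end{equation}
Their later paper \cite{LiWu2} gives a Frobenius bound that separates large from small singular values.

These bounds do not say how the error is spread over the singular directions. Individual singular values and singular subspaces are governed by the operator norm, for which \eqref{eq-old} gives only $\sqrt r\lambda$ instead of $\lambda$. For clean covariates, Xia \cite{Xia} obtained the rate $\sqrt{D/N}$, up to logarithms, under the stronger requirement $N\gtrsim r^2D$. St\"oger and Zhu \cite{SZ} removed a similar quadratic requirement for factorized gradient descent, using the orthogonal invariance of clean Gaussian measurements.

We show that with corrupted covariates the threshold $r^2D$ is a real feature of the estimator in \cite{LiWu}, and that a small modification overcomes it. Let $\Sigma_x$ be the covariance of the true covariates and $S$ the extra covariance caused by the corruption. Our contributions are the following. First, the stationary point $\Th$ is unique, satisfies a sharpened form of \eqref{eq-old}, and obeys
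\[
\nop{\Sigma_x(\Th-\Ts)-hS\Th}\lesssim\lambda
\]
for a deterministic scalar $|h|\lesssim rD/N$ (cf. Theorem \ref{thm-main}). Second, the term $hS\Th$ is really present. With $N\asymp rD$, the operator norm error can stay bounded away from zero while the minimax rate is $r^{-1/2}$ (cf. Theorem \ref{thm-sharp}). Third, multiplying the correction by a data-driven factor $1-\hat t$ eliminates this term, with no knowledge of $\Sigma_x$ or $r$ (cf. Theorem \ref{thm-corr}). The upper bounds hold for every design satisfying a logarithmic Sobolev inequality, and we prove such an inequality for missing data (cf. Proposition \ref{prop-models}).

Several ideas come from earlier work. The basic inequality for stationary points follows \cite{LW15}. Deducing uniqueness from sparsity is familiar for vectors \cite{ZZ,MBM}. In fixed dimension, the bias of corrected least squares and its reduction by shrinking the correction go back to Fuller \cite[Sect.~2.5]{Fuller}. Degrees-of-freedom adjustments, and the Lipschitz dependence of a penalized estimator on the design, are used by Bellec and Zhang \cite{BZ1,BZ2}. The comparison of fitted and leave-one-out residuals appears in \cite{EK}; see \cite{Bellec} for recent results with convex penalties. Lemma \ref{lem-linear} is the version needed here. It allows nonsmooth, nonconvex problems and non-Gaussian designs, and its error does not grow with the rank.

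Sect. \ref{sec-prob} introduces the estimator and the assumptions. Sect. \ref{sec-main} proves the upper bounds. Sect. \ref{sec-eiv} verifies the assumptions in the two errors-in-variables models and proves the lower bounds. Sect. \ref{sec-con} concludes.

We close with notation. Put $d=\min\{d_1,d_2\}$, $M=d_1d_2\le D^2$ and
\[
\eta=\sqrt{D/N}.
\]
Matrices in $\R^{d_1\times d_2}$ are identified with vectors in $\R^M$, so an $M\times M$ matrix $\Sigma$ maps $\Theta$ to a $d_1\times d_2$ matrix $\Sigma\Theta$. The spectral norm of such a $\Sigma$ is $\|\Sigma\|_2$. The symbols $\ip\cdot\cdot$ and $\nF\cdot$ denote the Euclidean inner product and norm of any array. For $\Theta\in\R^{d_1\times d_2}$ the singular values are $\sigma_1(\Theta)\ge\dots\ge\sigma_d(\Theta)$, and $\nop\Theta$, $\nn\Theta$, $\|\Theta\|_{S_s}$ are the operator, nuclear and Schatten-$s$ norms. The $d_1\times d_2$ diagonal matrix with $k$ ones is $I_k$. Finally, $\mathbb B_q(R_q)=\{\Theta:\sum_j\sigma_j(\Theta)^q\le R_q\}$, with $0^0=0$.

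\section{Problem setup}\label{sec-prob}

\subsection{General nonconvex estimator}

We observe i.i.d.\ copies $(Z_i,y_i)_{i\le N}$ of $(Z,y)\in\R^{d_1\times d_2}\times\R$, and we have a symmetric estimate $\hat S$ of the excess covariance $S$. For $t\in\R$ consider
\begin{equation}\label{eq-esti}
\min_{\Theta\in\Omega}\ \loss_{N,t}(\Theta)+\regu(\Theta),\qquad
\loss_{N,t}(\Theta)=\frac1{2N}\sum_{i=1}^N(y_i-\ip{Z_i}\Theta)^2-\frac{1-t}2\ip\Theta{\hat S\Theta}.
\end{equation}
Here $\Omega=\{\nn\Theta\le\omega\}$ with $\omega>0$, and $\regu(\Theta)=\sum_jp_\lambda(\sigma_j(\Theta))$. The estimator of \cite[Sect.~4]{LiWu} is the case $t=0$.

Write $p_\lambda=\lambda|\cdot|+q_\lambda$ and $\Q(\Theta)=\sum_jq_\lambda(\sigma_j(\Theta))$. A matrix $\Tt\in\Omega$ is \emph{stationary} for a differentiable loss $\ell$ if, for some $G\in\partial\nn\Tt$,
\begin{equation}\label{eq-vi}
\ip{\nabla\ell(\Tt)+\nabla\Q(\Tt)+\lambda G}{\Theta-\Tt}\ge0\qquad\text{for all }\Theta\in\Omega.
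\end{equation}
Global minimizers exist by compactness and are stationary.

The complexity of $\Ts$ is measured by the effective rank
\[
r_\lambda=\sum_{j=1}^d\min\{\sigma_j(\Ts)^2/\lambda^2,\,1\}.
\]
If $\Ts\in\mathbb B_q(R_q)$ with $q\in[0,2]$, then $r_\lambda\le R_q\lambda^{-q}$.

\subsection{Regularity conditions}

The penalties are those of \cite{LiWu}, which include the nuclear norm, SCAD and MCP.

\begin{Assumption}\label{as-pen}
The function $q_\lambda$ is even and continuously differentiable with $q_\lambda(0)=q_\lambda'(0)=0$. The function $p_\lambda$ is nondecreasing and concave on $[0,\infty)$. For some $\mu\ge0$, the function $q_\lambda(x)+\mu x^2/2$ is convex.
\end{Assumption}

A function of the singular values is convex, or differentiable, when the underlying absolutely symmetric function is \cite{Lewis}. Hence $\Q+\frac\mu2\nF\cdot^2$ is convex, and $\nabla\Q(\Theta)=\sum_jq_\lambda'(\sigma_j)u_jv_j^\top$ for a singular value decomposition $\Theta=\sum_j\sigma_ju_jv_j^\top$. In particular $\nop{\nabla\Q}\le\lambda$. With $\partial\regu=\nabla\Q+\lambda\partial\nn\cdot$, we also have
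\begin{equation}\label{eq-mono}
\ip{Y-Y'}{\Theta-\Theta'}\ge-\mu\nF{\Theta-\Theta'}^2\qquad(Y\in\partial\regu(\Theta),\ Y'\in\partial\regu(\Theta')).
\end{equation}

\begin{Assumption}\label{as-data}
Let $e=y-\ip Z\Ts$. There are $K\ge1$, $a>0$ and a noise level $\nu>0$ such that:
\begin{enumerate}[\rm(i)]
\item $Z$ has covariance $\Sigma_z=\Sigma_x+S$, where $S\succeq0$ and $\lambda_{\min}(\Sigma_x)\ge\mu+2a$, and $\E[yZ]=\Sigma_x\Ts$;
\item $\xi=(Z,e/\nu)\in\R^{M+1}$ is centered, and $\Ent f^2(\xi)\le2K^2\E\nF{\nabla f(\xi)}^2$ for all smooth Lipschitz $f$;
\item $\|\hat S-S\|_2(1+\nF\Ts/\nu)\le K\eta$ with probability at least $1-Ke^{-2D}$.
\end{enumerate}
\end{Assumption}

Positive constants $c,C,C_0,C_1,\dots$ depend only on $(K,a)$ unless stated otherwise, and $C_K$ depends only on $K$. We use three standard consequences of (ii), for $N\ge D$ \cite{Ledoux,Ver}.
\begin{enumerate}[(F1)]
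\item The inequality tensorizes. It implies the Poincar\'e inequality $\Var f\le K^2\E\nF{\nabla f}^2$, and $\Pp(|f-\E f|>u)\le2e^{-u^2/2K^2}$ for $1$-Lipschitz functions of $(\xi_1,\dots,\xi_N)$. In particular $\Lambda=\E\xi\xi^\top$ has $\|\Lambda\|_2\le K^2$. Since $\E[eZ]=-S\Ts$, also $\nF{S\Ts}\le K^2\nu$.
\item If all unit linear forms of a centered random matrix are sub-Gaussian with parameter $s$, its operator norm exceeds $Cs(\sqrt D+u)$ with probability at most $e^{-u^2}$. For fixed $\nF v\le2$, the deviation of $N^{-1}\sum_i\ip v{\xi_i}Z_i$ from its mean has operator norm at most $C_K\eta$, in expectation and with probability $1-2e^{-2D}$.
\item Let $\hat\Sigma=N^{-1}\sum_i\mathrm{vec}(Z_i)\mathrm{vec}(Z_i)^\top$. With probability $1-Ce^{-2D}$, for all integers $1\le m\le\eta^{-2}$ and all $U,V$ of rank at most $m$,
\begin{equation}\label{eq-rip}
|\ip U{(\hat\Sigma-\Sigma_z)V}|\le C_K\sqrt m\,\eta\,\nF U\nF V.
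\end{equation}
\end{enumerate}
The last fact is Bernstein's inequality combined with \cite[Lemma 3.1]{CP}, by which the unit matrices of rank at most $m$ have an $\varepsilon$-net of size $(9/\varepsilon)^{(D+1)m}$.

\section{Main results}\label{sec-main}

Throughout this section $\Ts\in\Omega$ and $r=\lfloor r_\lambda\rfloor+1\le D$. Let $\To$ be obtained from $\Ts$ by deleting the singular values that are at most $\lambda$. Then $\To\in\Omega$, $\rank\To\le r_\lambda$ and $\nF{\Ts-\To}^2\le r_\lambda\lambda^2$. We start with a deterministic lemma for general losses.

\begin{Definition}
Put $\|U\|_\tau=\nF U+\sqrt\tau\nn U$. A differentiable loss $\ell$ is $(a,\beta,\tau)$-regular if, for all $\Theta,\Theta',U$,
\begin{align}
\ip{\nabla\ell(\Theta)-\nabla\ell(\Theta')}{\Theta-\Theta'}&\ge(\mu+a)\nF{\Theta-\Theta'}^2-\tau\nn{\Theta-\Theta'}^2,\tag{R1}\\
|\ip{\nabla\ell(\Theta)-\nabla\ell(\Theta')}U|&\le\beta\|\Theta-\Theta'\|_\tau\|U\|_\tau,\tag{R2}\\
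\nabla\ell(\To)=E_1+E_2,\quad\nop{E_1}&\le\lambda/4,\quad\nF{E_2}\le\beta\sqrt r\lambda.\tag{R3}
\end{align}
\end{Definition}

\begin{Lemma}\label{lem-det}
Under Assumption \ref{as-pen}, there are $c,C$ depending only on $(a,\beta,\mu)$ such that the following holds when $8\omega\tau\le\lambda$ and $r\tau\le c$. An $(a,\beta,\tau)$-regular loss $\ell$ has exactly one stationary point $\Tt$, and
\begin{equation}\label{eq-det}
\begin{gathered}
\nF{\Tt-\To}\le C\sqrt r\lambda,\qquad\nn{\Tt-\To}\le Cr\lambda,\\
\rank\Tt\le Cr,\qquad\nop{\nabla\ell(\Tt)}\le C\lambda.
\end{gathered}
\end{equation}
If $\Tt'$ is the stationary point of another such loss $\ell'$, then
\begin{equation}\label{eq-stab}
\tfrac a2\nF{\Tt-\Tt'}^2\le\ip{\nabla\ell'(\Tt')-\nabla\ell(\Tt')}{\Tt-\Tt'}.
\end{equation}
\end{Lemma}

\begin{proof}
Let $\Tt$ be any stationary point and $\Delta=\Tt-\To$. Let $\Delta^\perp$ be the compression of $\Delta$ to the orthogonal complements of the column and row spaces of $\To$. Then $\rank(\Delta-\Delta^\perp)\le2r$. Since $0\le p_\lambda'\le\lambda$, there is $Y\in\partial\regu(\To)$ with
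\[
\ip Y\Delta\ge\lambda\nn{\Delta^\perp}-\lambda\sqrt r\nF\Delta\ge\lambda\nn\Delta-3\lambda\sqrt r\nF\Delta .
\]
Use \eqref{eq-vi} at $\To$, together with \eqref{eq-mono}, (R1), (R3) and $\tau\nn\Delta\le2\omega\tau\le\lambda/4$. This gives
\[
a\nF\Delta^2+\tfrac\lambda2\nn\Delta\le(3+\beta)\lambda\sqrt r\nF\Delta,
\]
and the first two bounds follow. By (R2) and (R3), every partial isometry $U$ of rank $m\le1/\tau$ then satisfies
\begin{equation}\label{eq-kf}
|\ip{\nabla\ell(\Tt)}U|\le m\lambda/4+C\sqrt{mr}\,\lambda .
\end{equation}

At a boundary point, the normal cone of $\Omega$ is generated by the subdifferential of the nuclear norm. Hence
\begin{equation}\label{eq-kkt}
\nabla\ell(\Tt)+\nabla\Q(\Tt)+\lambda'G'=0
\end{equation}
for some $G'\in\partial\nn\Tt$ and $\lambda'\ge\lambda$, with $\lambda'=\lambda$ unless $\nn\Tt=\omega$.

Suppose $\rank\Tt\ge r+m$ with $m\le1/\tau$, and form $U=\sum_{j=r+1}^{r+m}u_jv_j^\top$ from the singular vectors of $\Tt$. We have $q_\lambda'(x)\ge-\mu x$ for $x\ge0$, and $\sum_{j>r}\sigma_j(\Tt)^2\le\nF\Delta^2$. So \eqref{eq-kkt} gives $-\ip{\nabla\ell(\Tt)}U\ge m\lambda-\mu\sqrt m\nF\Delta$. With \eqref{eq-kf} this forces $m\le C'r$. Taking $c$ so small that $C'r+1\le1/\tau$ proves the rank bound.

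For the gradient bound it suffices to show $\lambda'\le C\lambda$ when $\nn\Tt=\omega$. Let $m=\lceil r/2\rceil\le d$. Applying \eqref{eq-kf} to the top $m$ singular pairs of $G'$ yields $\lambda'\sigma_m(G')\le C\lambda$. We may thus assume $\sigma_m(G')<1/2$. As $\sigma_1(G')=1$, this implies $r\ge3$. Therefore
\[
\sum_{j\ge m}\sigma_j(\Ts)\ge\lambda(r_\lambda-m+1)\ge\lambda(r-m)\ge\lambda r/3.
\]
By $\omega\ge\nn\Ts$ and von Neumann's trace inequality,
\[
\ip{G'}\Delta=\omega-\ip{G'}\To\ge\sum_j(1-\sigma_j(G'))\sigma_j(\Ts)\ge\lambda r/6.
\]
On the other hand, \eqref{eq-kkt}, (R2) and (R3) give $\lambda'\ip{G'}\Delta\le Cr\lambda^2$. Hence $\lambda'\le C\lambda$.

Finally, add the inequalities \eqref{eq-vi} for $\Tt$ and $\Tt'$, and apply \eqref{eq-mono} and (R1). The rank bound gives $\tau\nn{\Tt-\Tt'}^2\le\frac a2\nF{\Tt-\Tt'}^2$, so \eqref{eq-stab} follows. The case $\ell'=\ell$ gives uniqueness.
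\end{proof}

\subsection{Statistical recovery bounds}

\begin{Theorem}\label{thm-main}
Let Assumptions \ref{as-pen} and \ref{as-data} hold. There are $C_0,C$ depending only on $(K,a)$ with the following property. Suppose that
\begin{equation}\label{eq-tune}
\nn\Ts\le\omega,\qquad N\ge C_0D,\qquad\lambda\ge C_0\max\Big\{\nu\sqrt{\frac DN},\ \omega\frac DN\Big\}.
\end{equation}
Then there is a deterministic number $h$, with $|h|\le Cr_\lambda D/N$, such that with probability at least $1-Ce^{-D}$ problem \eqref{eq-esti} with $t=0$ has exactly one stationary point $\Th$, and
\begin{gather}
\rank\Th\le Cr_\lambda,\quad\nF{\Th-\Ts}^2\le Cr_\lambda\lambda^2,\quad\nn{\Th-\Ts}\le C\sum_j\min\{\sigma_j(\Ts),\lambda\},\label{eq-basic}\\
\nop{\Sigma_x(\Th-\Ts)-hS\Th}\le C\lambda.\label{eq-op}
\end{gather}
\end{Theorem}

\begin{Remark}
(i) Condition \eqref{eq-tune} is the condition $\lambda\gtrsim\max\{\nop{\nabla\loss_{N,0}(\Ts)},\omega\tau\}$ of \cite[Theorem 1]{LiWu}, with gradient size $\nu\eta$ and tolerance $\tau\asymp D/N$. No signal strength or incoherence is assumed, and the side constraint may be active. Up to constants, \eqref{eq-basic} implies \eqref{eq-old} and extends its Frobenius part to $q\le2$. For clean data, Frobenius bounds of this form appear in \cite{CP}. The main new statement is \eqref{eq-op}.

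(ii) Propositions 1 and 2 of \cite{LiWu} state a gradient bound of order $\sqrt{\log M/N}$. The argument there equates the operator norm with the largest entry, and that order is not attainable. Even for clean standard Gaussian covariates, the gradient at $\Ts$ is conditionally an i.i.d.\ Gaussian matrix with operator norm of order $\nu\eta$. We do not use those propositions.
\end{Remark}

We first normalize. Let $A\ge1$ be a large constant depending only on $K$, and take $C_0\ge A$. Assumption \ref{as-data} stays true when $\nu$ is increased, so we may take $\nu=\lambda/(A\eta)$. Divide $y,\Theta,\lambda,\omega$ by $\nu$ and the objective by $\nu^2$; this preserves $\mu$. Since $r_\lambda\le\omega/\lambda$, we are reduced to
\begin{equation}\label{eq-norm}
\nu=1,\qquad\lambda=A\eta,\qquad\delta^2:=r\eta^2\le2/C_0.
\end{equation}
The constant $C_0$ is chosen last, so $\delta$ is as small as we need. In particular $\nF{\Ts-\To}\le A\delta\le1/2$.

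Write $v(\Theta)=(\Ts-\Theta,1)$, so that $y_i-\ip{Z_i}\Theta=\ip{\xi_i}{v(\Theta)}$. For a data array $\boldsymbol\xi=(\xi_1,\dots,\xi_N)$ and a matrix $B$, define the auxiliary loss
\[
\ell_{\boldsymbol\xi,t,B}(\Theta)=\frac1{2N}\sum_i\ip{\xi_i}{v(\Theta)}^2-\frac{1-t}2\ip\Theta{S\Theta}-\ip B\Theta .
\]
Put $e_i^\circ=\ip{\xi_i}{v(\To)}$. Let $\G$ be the set of arrays satisfying \eqref{eq-rip} and
\[
\Big\|\frac1N\sum_ie_i^\circ Z_i-\E[e^\circ Z]\Big\|_{\rm op}\le\frac\lambda8,\qquad\frac1N\sum_i(e_i^\circ)^2\le C_K.
\]
This set is invariant under permutations of the observations. Let $\boldsymbol\xi^-=(0,\xi_2,\dots,\xi_N)$. By (F2), (F3) and Bernstein's inequality, $\boldsymbol\xi$ and $\boldsymbol\xi^-$ both lie in $\G$ with probability $1-Ce^{-2D}$. (Deleting one observation shifts the means by only $C_K/N$.) The proof of Theorem \ref{thm-main} rests on three further lemmas.

\begin{Lemma}\label{lem-map}
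Let $\boldsymbol\xi\in\G$, $|t|\le\delta$ and $\nop B\le\lambda/8$. Then Lemma \ref{lem-det} applies to $\ell_{\boldsymbol\xi,t,B}$. Its stationary point $\Theta_t(\boldsymbol\xi,B)$ lies within Frobenius distance $C\delta\le1$ of $\Ts$, and its residual vector has Euclidean norm at most $C_K\sqrt N$. On this range of arguments,
\begin{align}
\nF{\Theta_t(\boldsymbol\xi,B)-\Theta_t(\boldsymbol\xi,B')}&\le C\min\{\nF{B-B'},\sqrt r\nop{B-B'}\},\label{eq-lipB}\\
\nF{\Theta_t(\boldsymbol\xi,B)-\Theta_{t'}(\boldsymbol\xi',B)}&\le C|t-t'|+CN^{-1/2}\nF{\boldsymbol\xi-\boldsymbol\xi'}.\label{eq-lipxi}
\end{align}
If the event in Assumption \ref{as-data}(iii) also holds, then Lemma \ref{lem-det} applies to $\loss_{N,t}$, whose stationary point $\Th_t$ satisfies
\begin{equation}\label{eq-Shat}
\nF{\Th_t-\Theta_t(\boldsymbol\xi,0)}\le C\eta.
\end{equation}
\end{Lemma}

\begin{proof}
The Hessian of $\ell_{\boldsymbol\xi,t,B}$ is $\Sigma_x+tS+(\hat\Sigma-\Sigma_z)$. Choose $m=\lfloor c\eta^{-2}\rfloor\ge1$ with $C_K\sqrt m\eta\le a/4$. Splitting $U$ into consecutive blocks $U_l$ of $m$ singular values gives $\sum_l\nF{U_l}\le\nF U+\nn U/\sqrt m$. So \eqref{eq-rip} implies, for all $U,V$,
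\[
|\ip U{(\hat\Sigma-\Sigma_z)V}|\le\tfrac a4\big(\nF U+\nn U/\sqrt m\big)\big(\nF V+\nn V/\sqrt m\big).
\]
Thus (R1) and (R2) hold with $\tau=(1+a)/m\le C\eta^2$. Condition (R3) holds with
\begin{equation}\label{eq-E}
E_1=\E[e^\circ Z]-\frac1N\sum_ie_i^\circ Z_i-B,\qquad E_2=\Sigma_x(\To-\Ts)+tS\To,
\end{equation}
because $\nF{S\To}\le2K^2$ and $|t|\le\sqrt r\lambda$. Replacing $S$ by $\hat S$ changes the Hessian in spectral norm, and $E_2$ in Frobenius norm, by at most $2K\eta$. So $\loss_{N,t}$ is regular as well. The requirements $8\omega\tau\le\lambda$ and $r\tau\le c$ follow from \eqref{eq-tune} and \eqref{eq-norm}.

The residuals at the stationary point $\Theta$ are $e_i^\circ-\ip{Z_i}{\Theta-\To}$. They are bounded as claimed by \eqref{eq-det} and \eqref{eq-rip}.

The other statements follow from \eqref{eq-stab}. Let $U$ be the difference of the two stationary points being compared, so $\rank U\le Cr$. Changing $B$ changes the gradient by $B-B'$, which gives \eqref{eq-lipB}. Changing $t$ changes it by at most $2K^2|t-t'|$ in Frobenius norm, and passing from $S$ to $\hat S$ by at most $2K\eta$. For a change of data, let $b,b'\in\R^N$ be the residuals of the second stationary point on $\boldsymbol\xi,\boldsymbol\xi'$. The right side of \eqref{eq-stab} is
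\[
\frac1N\sum_i(b_i-b_i')\ip{Z_i}U+\frac1N\sum_ib_i'\ip{Z_i-Z_i'}U.
\]
Here $\nF{b-b'}\le\sqrt2\nF{\boldsymbol\xi-\boldsymbol\xi'}$, $\nF{b'}\le C\sqrt N$ and $\sum_i\ip{Z_i}U^2\le CN\nF U^2$. This proves \eqref{eq-lipxi}.
\end{proof}

The next lemma says that, after a small Gaussian perturbation, a low-rank Lipschitz map responds almost linearly to one observation. The perturbation is only a device of proof.

\begin{Lemma}\label{lem-linear}
Let $\Phi:\R^M\to\R^M$ be a deterministic $C$-Lipschitz map with $\rank\Phi(B)\le Cr$ and $\nF{\Phi(B)-\Phi(0)}\le C\sqrt r\nop B$ for all $B$. Let $g$ be a standard Gaussian matrix independent of $\xi=(Z,e)$, and set
\[
\gamma=\frac1{\sqrt{rN}},\qquad H=\frac{\E\ip{\Sigma_zg}{\Phi(\gamma g)}}{N\gamma},\qquad\psi(s)=\ip Z{\Phi(\gamma g+sZ/N)-\Phi(0)}.
\]
Then $|H|\le C'\delta^2$. Moreover, for fixed $u,v\in\R^{M+1}$ of norm at most $3$ and $s_0=\ip v\xi$,
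\[
\E\big[|\ip u\xi|\,|\psi(s_0)-Hs_0|\big]\le C'\eta.
\]
\end{Lemma}

\begin{proof}
Let $f(x)=(\Phi(\gamma x)-\Phi(0))/\gamma$ and $F(x)=\E f(x+g)$. Let $J$ be the Jacobian of the smooth map $F$. Then $\|J\|_2\le C$ and $\nF{f(x)}\le C\sqrt r\nop x$. By the rank assumption,
\begin{equation}\label{eq-scal}
x\mapsto\ip V{f(x)}\ \text{ is $C\sqrt r\nop V$-Lipschitz for every matrix }V.
\end{equation}
Gaussian integration by parts gives $k(x):=\tr(\Sigma_zJ(x))=\E\ip{\Sigma_zg}{f(x+g)}$. By \eqref{eq-scal} and (F2), $k$ is $C\sqrt{rD}$-Lipschitz. Also $H=k(0)/N$ and $|k(0)|\le Cr\E[\nop{\Sigma_zg}\nop g]\le CrD$, which proves the first claim.

For each coordinate $l$ we have $\nabla^2F_l(x)=\E[f_l(x+g)(gg^\top-I)]$, with $g$ viewed as a vector. Since $\Var(g^\top Wg)=2\nF W^2$ for symmetric $W$, Cauchy--Schwarz and summation over $l$ give
\begin{equation}\label{eq-hess}
\nF{\nabla^2F(x)}^2\le2\E\nF{f(x+g)}^2\le Cr(D+\nop x^2).
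\end{equation}

Put $\vartheta=s/(N\gamma)=s\sqrt{r/N}$, so that $\psi(s)=\gamma\ip Z{f(g+\vartheta Z)}$ and $|\vartheta|\le|s|$. Let $\bar\psi(s)=\gamma\ip Z{F(\vartheta Z)}$ and, for fixed $s$, let $m(s)=\E\bar\psi(s)$. We bound $\psi-\bar\psi$, $m(s)-Hs$ and $\bar\psi-m$ in turn.

\emph{Step 1.} Given $\xi$, the Gaussian Poincar\'e inequality and \eqref{eq-scal} bound the variance of $\psi(s_0)$ by $C\gamma^2r\nop Z^2$. Hence $\E(\psi(s_0)-\bar\psi(s_0))^2\le C\eta^2$.

\emph{Step 2.} Fix $s$, and put $\bar J=\E J(\vartheta Z)$ and $R=F(\vartheta Z)-\vartheta\bar JZ$. Since $Z$ is centered,
\[
m(s)=\gamma\vartheta\,\E k(\vartheta Z)+\gamma\E\ip Z{R-\E R}.
\]
Apply the Poincar\'e inequality twice, coordinate by coordinate, and then \eqref{eq-hess}:
\[
\E\nF{R-\E R}^2\le K^2\vartheta^2\E\nF{J(\vartheta Z)-\bar J}^2\le K^4\vartheta^4\E\nF{\nabla^2F(\vartheta Z)}^2\le C\vartheta^4(1+s^2)rD.
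\]
Furthermore $\E\nF Z^2\le K^2D^2$, so $|\E k(\vartheta Z)-k(0)|\le C|\vartheta|D\sqrt{rD}$. As $\gamma\vartheta k(0)=Hs$,
\[
|m(s)-Hs|\le C\gamma\vartheta^2(1+|s|)D\sqrt{rD}=Cs^2(1+|s|)\,\delta^2\eta .
\]

\emph{Step 3.} Let $\zeta=\bar\psi-m$. Then $\E\zeta(0)^2\le K^2\gamma^2\nF{F(0)}^2\le C\eta^2$. Next, $\bar\psi'(s)=\ip Z{J(\vartheta Z)Z}/N$. The standard Gaussian smoothing of an $L$-Lipschitz scalar function has Hessian of spectral norm at most $L$. So by \eqref{eq-scal}, the gradient of $z\mapsto\ip z{J(\vartheta z)z}$ has norm at most $C\nF z(1+|\vartheta|\sqrt r\nop z)$. The Poincar\'e inequality gives, for fixed $s$,
\[
(\E\zeta'(s)^2)^{1/2}\le\frac{CD}N\big(1+|\vartheta|\sqrt{rD}\big)=C(\eta^2+|s|\delta^2\eta)\le C\eta(1+|s|).
\]
Now $|\zeta(s_0)|\le|\zeta(0)|+\int1_{\{|s|\le|s_0|\}}|\zeta'(s)|\,ds$, and $s_0$ and $\ip u\xi$ are sub-Gaussian. Therefore
\[
\E|\ip u\xi\zeta(s_0)|\le C\eta+C\eta\int_\R\big(\E[\ip u\xi^21_{\{|s_0|\ge|s|\}}]\big)^{1/2}(1+|s|)\,ds\le C\eta.
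\]
By Cauchy--Schwarz, the terms from Steps 1 and 2 also contribute at most $C\eta$.
\end{proof}

\begin{Lemma}\label{lem-bias}
There is a deterministic continuous function $t\mapsto h_t$ on $[-\delta,\delta]$, with $|h_t+t|\le C\delta^2$, such that for each fixed $t$, with probability at least $1-Ce^{-2D}$,
\[
\nop{\Sigma_x(\Th_t-\Ts)-h_tS\Th_t}\le C\lambda.
\]
If $r\eta\le1$, then $h_t=-t$.
\end{Lemma}

\begin{proof}
By \eqref{eq-Shat} it suffices to treat $\Theta=\Theta_t(\boldsymbol\xi,0)$. From \eqref{eq-E},
\[
\Sigma_x(\Theta-\Ts)+tS\Theta=\nabla\ell_{\boldsymbol\xi,t,0}(\Theta)-E_1-(\hat\Sigma-\Sigma_z)(\Theta-\To).
\]
By \eqref{eq-det} and \eqref{eq-rip}, the right side has operator norm at most $C\lambda(1+r\eta)$. This settles the case $r\eta\le1$.

Assume now $r\eta>1$, so that $N<D^3$. An event of probability $Ce^{-2D}$ then contributes at most $C\eta$ to the mean of any variable with $L^2$ norm at most $CN$. We call such events negligible.

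\emph{Step 1: concentration.} By \eqref{eq-lipxi} and Kirszbraun's theorem, $\Theta_t(\cdot,0)$ extends from $\G$ to a $CN^{-1/2}$-Lipschitz map $T$ on all arrays. After a projection we may assume $\nF{T-\Ts}\le1$. Put $\bar\Theta=\E T(\boldsymbol\xi)$. By (F1), the centered unit linear forms of $T(\boldsymbol\xi)$ and $T(\boldsymbol\xi^-)$ are sub-Gaussian with parameter $CN^{-1/2}$. So by (F2), for any fixed operator $L$ with $\|L\|_2\le C$,
\begin{equation}\label{eq-conc}
\nop{L(T(\boldsymbol\xi)-\bar\Theta)}\le C\eta\quad\text{with probability }1-e^{-2D}.
\end{equation}
Let $\tilde e=\ip{\xi_1}{v(T(\boldsymbol\xi^-))}$ be the leave-one-out residual; it is sub-Gaussian with parameter $C_K$. When $\boldsymbol\xi,\boldsymbol\xi^-\in\G$, \eqref{eq-stab} gives $\nF{T(\boldsymbol\xi)-T(\boldsymbol\xi^-)}\le C\sqrt r\nop{Z_1}|\tilde e|/N$. Hence
\begin{equation}\label{eq-loomean}
\nF{\E T(\boldsymbol\xi^-)-\bar\Theta}\le C\eta.
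\end{equation}

\emph{Step 2: leaving out one observation.} Take $\gamma$ and $g$ as in Lemma \ref{lem-linear}, with $g$ independent of the data. Let $\Ev_0=\{\boldsymbol\xi\in\G,\ \nop{\gamma g}\le\lambda/16\}$. On $\Ev_0$ put
\[
\Theta^g=\Theta_t(\boldsymbol\xi,\gamma g),\qquad\hat e_i=\ip{\xi_i}{v(\Theta^g)},
\]
and put $\hat e_i=0$ off $\Ev_0$. By \eqref{eq-lipB},
\begin{equation}\label{eq-smooth}
\E\big[1_{\Ev_0}\nF{\Theta^g-T(\boldsymbol\xi)}\big]\le C\gamma\sqrt{rD}=C\eta.
\end{equation}

When $\boldsymbol\xi^-\in\G$, let $\Phi(B)=\Theta_t(\boldsymbol\xi^-,\Pi B)$, where $\Pi$ is the Euclidean projection onto $\{\nop B\le\lambda/8\}$. Conditionally on $\boldsymbol\xi^-$, Lemma \ref{lem-linear} applies to $\Phi$ and $\xi_1$. Let $H$ and $\psi$ be as there, and set $H=0$ if $\boldsymbol\xi^-\notin\G$. Define
\[
s_0=\frac{\tilde e}{1+H},\qquad\pi_t=\E\frac1{1+H}.
\]
Then $|\pi_t-1|\le C\delta^2$, and $\pi_t$ is continuous in $t$ by \eqref{eq-lipxi}.

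Let $\Ev=\Ev_0\cap\{\boldsymbol\xi^-\in\G,\ \nop{Z_1}\le C_K\sqrt D,\ |\tilde e|\le\sqrt N\}$. For large $A$ its complement is negligible. On $\Ev$, both $|\hat e_1|$ and $|s_0|$ are at most $C_K\sqrt N$. So, again for large $A$, we have $\nop{\gamma g+sZ_1/N}\le\lambda/8$ for $s\in\{\hat e_1,s_0\}$.

The losses $\ell_{\boldsymbol\xi,t,\gamma g}$ and $\ell_{\boldsymbol\xi^-,t,\gamma g+\hat e_1Z_1/N}$ have the same gradient at $\Theta^g$. By uniqueness, $\Theta^g=\Phi(\gamma g+\hat e_1Z_1/N)$ on $\Ev$. Consequently
\[
\hat e_1+\psi(\hat e_1)=\tilde e=s_0+Hs_0 .
\]
Inequality \eqref{eq-stab} gives $(\hat e_1-s_0)(\psi(\hat e_1)-\psi(s_0))\ge0$. It follows that $|\hat e_1-s_0|\le|\psi(s_0)-Hs_0|$ on $\Ev$. By Lemma \ref{lem-linear}, for every unit vector $u$,
\[
\E[\ip u{\xi_1}\hat e_1]=\E[\ip u{\xi_1}s_0]+O(\eta)=\E\frac{\ip u{\Lambda v(T(\boldsymbol\xi^-))}}{1+H}+O(\eta).
\]
The numerator has standard deviation $O(N^{-1/2})$ by Step 1. Using \eqref{eq-loomean} and exchangeability, we obtain
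\begin{equation}\label{eq-key}
\Big\|\E\frac1N\sum_i\hat e_i\xi_i-\pi_t\Lambda v(\bar\Theta)\Big\|_{\rm F}\le C\eta.
\end{equation}

\emph{Step 3: stationarity.} On $\Ev_0$, the gradient bound in \eqref{eq-det} reads
\[
\Big\|\frac1N\sum_i\hat e_iZ_i+(1-t)S\Theta^g+\gamma g\Big\|_{\rm op}\le C\lambda.
\]
The first $M$ coordinates of $\Lambda v(\bar\Theta)$ form the matrix $-\Sigma_x(\bar\Theta-\Ts)-S\bar\Theta$. Take expectations over $\Ev_0$ and use \eqref{eq-smooth}, \eqref{eq-key} and $\nF{ST}\le2K^2$. This gives
\[
\nop{\pi_t\Sigma_x(\bar\Theta-\Ts)-(1-t-\pi_t)S\bar\Theta}\le C\lambda.
\]
Set $h_t=(1-t)/\pi_t-1$ and apply \eqref{eq-conc} with $L=\Sigma_x-h_tS$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Uniqueness is part of Lemma \ref{lem-map}. If $r_\lambda\ge1/(4K^4)$, then $r\le Cr_\lambda$. In that case \eqref{eq-basic} follows from \eqref{eq-det}, because $\lambda r_\lambda$ and $\nn{\Ts-\To}$ are both at most $\sum_j\min\{\sigma_j(\Ts),\lambda\}$. If $r_\lambda<1/(4K^4)$, then $\To=0$, and \eqref{eq-E} gives $\nop{\nabla\loss_{N,0}(0)}\le\lambda$. So $\Th=0$ and \eqref{eq-basic} again holds.

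Lemma \ref{lem-bias} gives \eqref{eq-op} with $h=h_0$. If $r=1$ then $h=0$, and otherwise $|h|\le C\delta^2\le2Cr_\lambda D/N$.
\end{proof}

\subsection{Removal of the bias}

The function $h_t$ has a zero, and a second sample can locate it accurately enough. Suppose we have an independent copy of the data, for instance from splitting the sample into halves. Let $\loss'_{N,0}$ be its loss with $t=0$. Run through $t=0,\eta,-\eta,2\eta,-2\eta,\dots$ with $|t|\le1$. For each $t$, compute any stationary point $\Th_t$ of \eqref{eq-esti} from the first sample. Let $\hat t$ be the first value with
\begin{equation}\label{eq-test}
\nop{\nabla\loss'_{N,0}(\Th_t)}\le C_1\lambda,
\end{equation}
and let $\hat t=0$ if there is none. Put $\Th^{\rm c}=\Th_{\hat t}$.

\begin{Theorem}\label{thm-corr}
Under the hypotheses of Theorem \ref{thm-main}, and for a suitable $C_1=C_1(K,a)$, the following holds with probability at least $1-Ce^{-D}$. The matrix $\Th^{\rm c}$ satisfies the three bounds in \eqref{eq-basic}, and
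\[
\nop{\Sigma_x(\Th^{\rm c}-\Ts)}\le C\lambda.
\]
\end{Theorem}

\begin{proof}
Work under \eqref{eq-norm}. The interval $[-\delta,\delta]$ contains at most $2\sqrt r+1\le3\sqrt D$ grid points. Condition on the first sample, and apply (F2) and Assumption \ref{as-data}(iii) to the second. With probability $1-Ce^{-D}$, all these grid points satisfy
\begin{equation}\label{eq-hold}
\nop{\nabla\loss'_{N,0}(\Th_t)-\Sigma_x(\Th_t-\Ts)}\le C\eta.
\end{equation}
As $h_{-\delta}>0>h_\delta$, there is a deterministic $t^*\in(-\delta,\delta)$ with $h_{t^*}=0$. Choose a grid point $t'$ with $|t'|\le|t^*|$ and $|t'-t^*|\le\eta$. Lemma \ref{lem-bias} at $t^*$, together with \eqref{eq-lipxi} and \eqref{eq-Shat}, gives $\nop{\Sigma_x(\Th_{t'}-\Ts)}\le C\lambda$.

Thus $t'$ passes \eqref{eq-test} when $C_1$ is large, and so $|\hat t|\le|t'|\le\delta$. Now \eqref{eq-test} and \eqref{eq-hold} give the operator norm bound. The bounds \eqref{eq-basic} follow from Lemma \ref{lem-map} if $r\ge2$. If $r=1$, then $t^*=\hat t=0$ and Theorem \ref{thm-main} applies.
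\end{proof}

Let $\chi=\max\{1,\sup_{\nop U\le1}\nop{\Sigma_x^{-1}U}\}$. For a Kronecker covariance, $\Sigma_xU=P_1UP_2$ with $P_1,P_2\succ0$, one has $\chi=\max\{1,1/\lambda_{\min}(\Sigma_x)\}$.

\begin{Corollary}\label{cor}
The following hold on the event of Theorem \ref{thm-corr}.
\begin{enumerate}[\rm(i)]
\item If $\rank\Ts\le k\le d$, then $\|\Th^{\rm c}-\Ts\|\le C\chi\lambda\|I_k\|$ for every unitarily invariant norm.
\item If $\Ts\in\mathbb B_q(R_q)$ with $q\in[0,2]$, then $\|\Th^{\rm c}-\Ts\|_{S_s}\le C\chi R_q^{1/s}\lambda^{1-q/s}$ for all $s\in[\max\{1,q\},\infty]$.
\end{enumerate}
\end{Corollary}

\begin{proof}
In (i) the error has rank at most $Ck$ and operator norm at most $C\chi\lambda$. In (ii), $\Th^{\rm c}-\To$ has rank at most $CR_q\lambda^{-q}$ and operator norm at most $C\chi\lambda$, while $\|\Ts-\To\|_{S_s}\le R_q^{1/s}\lambda^{1-q/s}$.
\end{proof}

\section{Errors-in-variables matrix regression}\label{sec-eiv}

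Let $y=\ip X\Ts+\epsilon$, where $X\sim N(0,\Sigma_x)$ and $\epsilon\sim N(0,\sigma_\epsilon^2)$ are independent, $\sigma_\epsilon>0$ and $\lambda_{\min}(\Sigma_x)>\mu$. We consider the two models of \cite{LiWu}. In both, the corruption is independent of $(X,\epsilon)$.
\begin{enumerate}[(a)]
\item \emph{Additive noise.} Here $Z=X+W$ with $W\sim N(0,\Sigma_w)$. Set $\hat S=S=\Sigma_w$ and $\nu^2=\sigma_\epsilon^2+\ip\Ts{\Sigma_w\Ts}$.
\item \emph{Missing data.} Here $Z_j=b_jX_j/(1-\rho)$ for $j\le M$, where the $b_j$ are i.i.d.\ Bernoulli$(1-\rho)$ and $0<\rho<1$. Set $S=\frac\rho{1-\rho}\diag\Sigma_x$, $\hat S=\rho\diag\hat\Sigma$ and $\nu^2=\sigma_\epsilon^2+\nF\Ts^2$.
\end{enumerate}

\begin{Proposition}\label{prop-models}
For $N\ge D$, both models satisfy Assumption \ref{as-data}. The constant $K$ depends only on the extreme eigenvalues of $\Sigma_x$, and on $\|\Sigma_w\|_2$ or $\rho$ respectively.
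\end{Proposition}

\begin{proof}
Part (i) is a direct computation. In model (a), $\xi$ is a centered Gaussian vector with $\|\Lambda\|_2\le\|\Sigma_z\|_2+1$. So (ii) is the Gaussian logarithmic Sobolev inequality, and (iii) is trivial. In model (b), part (iii) follows from Bernstein's inequality and a union bound over the $M\le e^D$ diagonal entries.

It remains to prove (ii) in model (b). Write $f(\xi)=\varphi(b,X,\epsilon')$ with $\epsilon'=\epsilon/\sigma_\epsilon$. For each mask $b$, the vector $\xi$ is a linear image of $(X,\epsilon')$ under a map of norm at most $C/(1-\rho)$. So it suffices to bound $\Ent\varphi^2$ by $C\E\nF{\nabla_{X,\epsilon'}\varphi}^2$.

Let $\Psi(b)=(\E[\varphi^2\mid b])^{1/2}$, and let $b^{j,i}$ be $b$ with its $j$th entry set to $i$. Split the entropy by conditioning on $b$. The Gaussian and the tensorized two-point logarithmic Sobolev inequalities \cite{Ledoux} give
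\begin{equation}\label{eq-ent}
\Ent\varphi^2\le C\E\nF{\nabla_{X,\epsilon'}\varphi}^2+C\sum_{j=1}^M\E\big(\Psi(b^{j,1})-\Psi(b^{j,0})\big)^2.
\end{equation}

Fix $j$ and write $X=X^\perp+\zeta a_j$. Here $\zeta=X_j/\sqrt{(\Sigma_x)_{jj}}$, and $a_j$ is the $j$th column of $\Sigma_x$ divided by $\sqrt{(\Sigma_x)_{jj}}$. Then $\zeta$ is standard normal and independent of $X^\perp$, and $X_j^\perp=0$. Masking a zero entry has no effect, so
\[
\varphi(b^{j,1},X^\perp,\epsilon')=\varphi(b^{j,0},X^\perp,\epsilon').
\]
For Lipschitz $u:\R\to\R$ we have $\E(u(\zeta)-u(0))^2\le\E u'(\zeta)^2$. To see this, apply the Gaussian Poincar\'e inequality to the odd extension of $u-u(0)$ from each half-line. With Minkowski's inequality we obtain, for fixed $b$,
\begin{align*}
\big(\Psi(b^{j,1})-\Psi(b^{j,0})\big)^2&\le\E\big(\varphi(b^{j,1},X,\epsilon')-\varphi(b^{j,0},X,\epsilon')\big)^2\\
&\le2\sum_{i\in\{0,1\}}\E\ip{\nabla_X\varphi(b^{j,i},X,\epsilon')}{a_j}^2.
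\end{align*}
The average of the right side over $b$ is at most $2\E\ip{\nabla_X\varphi}{a_j}^2/\min\{\rho,1-\rho\}$. Finally, $\sum_j\ip V{a_j}^2\le\|\Sigma_x\|_2^2\nF V^2/\lambda_{\min}(\Sigma_x)$ for every $V$. Substituting into \eqref{eq-ent} finishes the proof.
\end{proof}

We next show that the bias in Theorem \ref{thm-main} has the stated order, in both models and for every admissible penalty.

\begin{Theorem}\label{thm-sharp}
Let $\Sigma_x=I$ and $\mu<1$. Consider model (a) with $\Sigma_w=\sigma_w^2I$ and $\sigma_w>0$, or model (b). Let $\Ts$ be diagonal of rank $k$, where $1\le k\le d/2$ and $\sigma_k(\Ts)\ge2\lambda$. Suppose that Assumption \ref{as-pen} and \eqref{eq-tune} hold, and that $\lambda\le L\nu\eta$. There are $c,C$, depending only on $L$, $\mu$ and $\sigma_w$ or $\rho$, such that for $N\ge CkD$, with probability at least $1-Ce^{-D}$,
\[
c\,\frac{kD}N\nop\Ts-C\lambda\ \le\ \nop{\Th-\Ts}\ \le\ C\,\frac{kD}N\nop\Ts+C\lambda.
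\]
In model (a), by rotation invariance, $\Ts$ need not be diagonal.
\end{Theorem}

\begin{proof}
Here $S=sI$ for a constant $s>0$, $\To=\Ts$ and $r_\lambda=k$. Inequality \eqref{eq-op} becomes
\[
\nop{(1-hs)(\Th-\Ts)-hs\Ts}\le C\lambda,\qquad|hs|\le1/2.
\]
This gives the upper bound. Since $\eta\nop\Ts\le C\lambda$, the lower bound follows once we show
\begin{equation}\label{eq-hlow}
h\ge c\delta^2-C\eta.
\end{equation}
If $r\eta\le1$ this is trivial, because $h=0$ and $\delta^2\le\eta$. Otherwise use \eqref{eq-norm} and the notation of the proof of Lemma \ref{lem-bias} with $t=0$. The hypothesis $\lambda\le L\nu\eta$ ensures that $c\le\E e^2\le C$ after normalization.

Let $\Xi=N^{-1}\sum_ie_iZ_i+S\Ts$, which is centered, and write $T=T(\boldsymbol\xi)$. On $\Ev_0$,
\[
\frac1N\sum_i\hat e_ie_i=\frac1N\sum_ie_i^2+\ip{S\Ts-\Xi}{\Theta^g-\Ts}.
\]
On the same event, $|\ip\Xi{\Theta^g-T}|\le C\sqrt r\lambda\nF{\Theta^g-T}$. The last coordinate of $\Lambda v(\bar\Theta)$ is $\E e^2+\ip{S\Ts}{\bar\Theta-\Ts}$. Hence \eqref{eq-smooth}, the last coordinate of \eqref{eq-key} and $\nF{\bar\Theta-\Ts}\le C\delta$ give
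\begin{equation}\label{eq-opt}
(1-\pi_0)\E e^2=\E[1_{\Ev_0}\ip\Xi{T-\Ts}]+O(\eta+\delta^3).
\end{equation}

We bound this expectation from below by comparing $T$ with an explicit competitor. Let $\mathcal R(\Theta)=\frac12\nF{\Theta-\Ts}^2+\regu(\Theta)$. Up to a constant, the objective minimized by $T$ is
\[
\mathcal R(\Theta)-\ip\Xi{\Theta-\Ts}+\tfrac12\ip{\Theta-\Ts}{(\hat\Sigma-\Sigma_z)(\Theta-\Ts)}.
\]
By symmetry assume $d_1\ge d_2$ and $\Ts=\diag(\sigma_1,\dots,\sigma_k,0,\dots,0)$ with $\sigma_j>0$. By von Neumann's inequality, $\mathcal R$ has a global minimizer $\diag(s_1,\dots,s_k,0,\dots,0)$ with $\sigma_j-\lambda\le s_j\le\sigma_j$.

Let $\Xi_0$ be the block of $\Xi$ in rows $k+1,\dots,d_1$ and columns $1,\dots,k$. Choose $O$ with orthonormal columns such that $\ip{\Xi_0}O=\nn{\Xi_0}$. For $\kappa\in(0,1)$, let $\Theta'$ have diagonal entries $(s_j^2-\kappa^2\eta^2)^{1/2}$ for $j\le k$, the block $\kappa\eta O$ in the position of $\Xi_0$, and zeros elsewhere. Its nonzero singular values are the $s_j$. Thus $\Theta'\in\Omega$ and
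\[
\mathcal R(\Theta')-\min\mathcal R=\sum_{j\le k}\sigma_j\big(s_j-(s_j^2-\kappa^2\eta^2)^{1/2}\big)\le2\kappa^2\delta^2.
\]
On $\Ev_0$, \eqref{eq-rip} bounds the term involving $\hat\Sigma-\Sigma_z$ by $C\delta^3$, both at $T$ and at $\Theta'$. Since $T$ is the global minimizer on $\Omega$,
\[
\ip\Xi{T-\Ts}\ge\ip\Xi{\Theta'-\Ts}-2\kappa^2\delta^2-C\delta^3 .
\]
The diagonal of $\Theta'$ is deterministic, so $\E\ip\Xi{\Theta'-\Ts}=\kappa\eta\E\nn{\Xi_0}$.

Off-diagonal entries of $Z$ are independent of $e$. So each entry of $\Xi_0$ has variance at least $c/N$ and fourth moment at most $C/N^2$, and hence mean absolute value at least $c/\sqrt N$. By Jensen's inequality $\E\nF{\Xi_0}\ge c\delta$, while $\E\nop{\Xi_0}\le C\eta$ by (F2). From $(\E\nF{\Xi_0})^2\le\E\nn{\Xi_0}\,\E\nop{\Xi_0}$ we get $\eta\E\nn{\Xi_0}\ge c\delta^2$.

Take $\kappa$ small, and then $\delta$ small. As $\Ev_0^c$ is negligible, \eqref{eq-opt} yields $1-\pi_0\ge c\delta^2-C\eta$. Since $h=1/\pi_0-1\ge1-\pi_0$, this proves \eqref{eq-hlow}.
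\end{proof}

For comparison we record a minimax lower bound. It is of a known type \cite{CP,MaWu,Xia}, and we include a short proof for the class needed here. Let $\mathcal C_k=\{\Theta:\rank\Theta\le k,\ \nF\Theta\le\sigma_\epsilon\}$.

\begin{Proposition}\label{prop-minimax}
In either model, let $1\le k\le d$ and $N\ge kD$. There is $c>0$, depending only on $\|\Sigma_x\|_2$, such that for every unitarily invariant norm and every estimator $\check\Theta$,
\[
\sup_{\Ts\in\mathcal C_k}\Pp\big(\|\check\Theta-\Ts\|\ge c\,\sigma_\epsilon\eta\|I_k\|\big)\ge c.
\]
\end{Proposition}

\begin{proof}
Assume $d_1\ge d_2$. Draw $\Ts=\alpha V\in\mathcal C_k$, where $V$ has independent uniform signs in its first $k$ columns and zeros elsewhere, and $\alpha=c'\sigma_\epsilon/\sqrt N$ with $c'$ small. Flipping one sign changes the law of the data by at most $1/2$ in Kullback--Leibler divergence, even if the $X_i$ are revealed. So $\bar V=\E[V\mid\text{data}]$ satisfies $\E\nF{V-\bar V}^2\ge kd_1/4$. By Jensen's inequality and (F2), $\E\nop{V-\bar V}^2\le Cd_1$.

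We may zero out all but the first $k$ columns of $\check\Theta$. Then $\Delta=\Ts-\check\Theta$ has rank at most $k$, and $\|\Delta\|\ge\|I_k\|\nn\Delta/k$ by majorization. It remains to show that $\nn\Delta\ge c\alpha k\sqrt{d_1}$ with probability at least $c$.

For this purpose we may replace $\check\Theta$ by $0$ whenever $\nn{\check\Theta}>2\alpha k\sqrt{d_1}$, since $\nn\Ts\le\alpha k\sqrt{d_1}$. Then $\nn\Delta\le3\alpha k\sqrt{d_1}$ always. Moreover,
\[
\alpha kd_1/4\le\E\ip\Delta{V-\bar V}\le C\sqrt{d_1}\,(\E\nn\Delta^2)^{1/2}.
\]
These two bounds give the claim.
\end{proof}

\begin{Remark}
(i) On $\mathcal C_k$ with $N\ge C_0kD$, condition \eqref{eq-tune} is met by $\lambda\asymp\sigma_\epsilon\eta$ and $\omega=\lambda N/(C_0D)$. Neither choice involves $k$. When $\chi$ is bounded, Corollary \ref{cor} and Proposition \ref{prop-minimax} show that $\Th^{\rm c}$ attains the minimax rate in all unitarily invariant norms at once.

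(ii) Take $\sigma_\epsilon=1$ and $\Ts=\diag(\frac12,2\lambda,\dots,2\lambda,0,\dots,0)$ of rank $k$, which lies in $\mathcal C_k$ for $N\ge CkD$. By Theorem \ref{thm-sharp}, the uncorrected estimator has operator norm error of order $kD/N$ throughout $CkD\le N\le ck^2D$. At $N\asymp kD$ with $k$ large, this error is of constant order, whereas that of $\Th^{\rm c}$ is $O(k^{-1/2})$.
\end{Remark}

\section{Conclusion}\label{sec-con}

For errors-in-variables matrix regression, we strengthened the recovery theorem of \cite{LiWu} to give uniqueness, a rank bound and an expansion of the error in operator norm. The expansion contains a bias of order $rD/N$, which makes the usual corrected estimator suboptimal until $N\asymp r^2D$. Rescaling the correction restores the optimal rate at $N\asymp rD$.

The results have three limitations. The operator norm bounds concern the corrected quadratic loss with a random design, and only Lemma \ref{lem-det} applies to general losses. For a general covariance we control $\Sigma_x(\Th^{\rm c}-\Ts)$, and passing to the error itself costs the factor $\chi$. Finally, the dependence of the constants on $\rho$ and on the covariance spectra has not been optimized.

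\end{document}
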